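# Fitting spanning trees: Steiner point removal and Facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known approximation algorithms for fitting a tree metric to dissimilarities on $n$ objects are free to add unobserved (Steiner) vertices. We ask what happens when none, or at most $k$, are allowed. We first show that every tree metric is within relative $\ell_p$ error $O((k+\sqrt n)^{-1/p})$ of a tree with at most $k$ Steiner vertices, and that this is tight for $k\le n/8$. We then give a polynomial time algorithm that removes all but $k$ Steiner vertices from a given tree, with error within an absolute constant of the best possible for that tree. This yields a constant factor approximation for fitting a spanning tree to arbitrary data under the $\ell_1$ norm, or under the number of disagreements, and an $O((\log n\log\log n)^{1/p})$ approximation under the $\ell_p$ norm. We know of no earlier approximation guarantee for finite $p$. A converse reduction shows that fitting spanning trees is at least as hard as fitting tree metrics. The results rest on a description of the distance from a tree metric to the spanning trees as the cost of a facility location problem, in which the objects themselves move to occupy the branching points.

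## 1. Introduction

Let $X$ be a set of $n$ objects with given dissimilarities $D$. A *tree on $X$* is a tree $T$ with nonnegative edge lengths whose vertex set contains $X$. Its other vertices are *Steiner vertices*, and $d_T$ denotes its path distance. Ailon and Charikar [3] pose the fitting problem for trees spanning $X$, but the trees they construct may have $n-2$ Steiner vertices. Suppose that we insist on a *spanning tree* in the strict sense, with vertex set exactly $X$. Our first question is: *How much additive error does it cost to give up the Steiner vertices?* The second is: *How well can the best tree without them be approximated?*

Steiner vertices represent unobserved ancestors. There should be none when every node of the branching process has been observed, as in a fully sampled chain of infections or a graphical model without latent variables. When a few nodes may be missing, a budget of $k$ Steiner vertices is appropriate.

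If $D$ is exactly the metric of a spanning tree with positive lengths, that tree is the minimum spanning tree of $D$. The approximate problem behaves differently. Let all dissimilarities be 2. A spanning tree that takes its lengths from $D$ errs on almost all pairs. A star with unit edges centered at an object errs on only $n-1$ pairs, and a star with a Steiner center has no error at all. In particular, the error of a spanning tree cannot be charged to the error of the best unrestricted tree.

Let $\mathcal T_k$ be the set of trees on $X$ with at most $k$ Steiner vertices, $0\le k\le n$. We seek $S\in\mathcal T_k$ minimizing $\|D-d_S\|_p$. Edges of length zero are allowed. For $p\ge1$ they can be made positive at arbitrarily small cost.

### 1.1. Related Work

With no limit on Steiner vertices, Agarwala et al. [1] gave a 3-approximation under the $\ell_\infty$ norm, and Ailon and Charikar [3] an $O((\log n\log\log n)^{1/p})$ approximation under the $\ell_p$ norm. Cohen-Addad et al. [8] obtained a constant factor for $\ell_1$ (see also [4]). Kipouridis [12], building on [9], obtained a constant factor for the number of disagreements, or $\ell_0$. From [1] we borrow the idea of rooting at a well chosen object and working with depths of common ancestors.

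Steiner point removal has mostly been studied under *multiplicative* distortion. Gupta [11] showed that distortion 8 suffices for trees, and Chan et al. [6] proved a matching lower bound. Such a guarantee permits an additive error as large as the distances themselves.

The closest earlier work on additive error is by Boix-Adserà, Bresler and Koehler [5]. As a step in learning Ising models, they remove the Steiner vertices from the output of [1] when the data are entrywise close to a spanning tree. The case $p=\infty$, $k=0$ of our results should be credited to them, as should the idea of merging Steiner vertices into nearby objects while controlling additive error. For finite $p$, merging is not enough (Claim 1). Agrawal et al. [2] recently studied how many distances of a graph its spanning trees can preserve exactly, with lengths inherited from the graph.

The optimization problem we arrive at is a form of mobile facility location [10], which is a case of matroid median [13, 15]. We use the rounding method of Charikar and Li [7]. A constant factor for the $\ell_p$ version of matroid median is due to Vakilian and Yalçıner [16]. We include a short proof of this step and claim no novelty for it.

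### 1.2. Our Results

We answer both questions.

First, we determine the distance from any tree metric $d_T$ to $\mathcal T_k$, up to an absolute constant. Move the objects within $T$, and put down $k$ extra tokens for free. Each object pays for the change that its move causes in its own row of distances. Each pair of objects pays for the distance from its branching point to the nearest occupied point. The cheapest such placement has the same cost, up to constants, as the best tree in $\mathcal T_k$, whatever the shape of that tree. As a consequence, the worst relative error of removing all Steiner vertices is $\Theta(n^{-1/(2p)})$, and with a budget $k\le n/8$ it is $\Theta((k+\sqrt n)^{-1/p})$. This is an additive counterpart of Gupta's theorem. These results are in Section 2.

Secondly, we find a nearly cheapest placement by linear programming (Section 3). Hence any $\alpha$-approximation for the closest tree metric gives an $O(\alpha)$ approximation for the closest tree in $\mathcal T_k$. The budget is never exceeded, and the constant depends on neither $k$ nor $p$. This gives constant factors for $\ell_0$, $\ell_1$ and $\ell_\infty$, and the ratio of [3] for the other norms. In Section 3.3 we also prove a converse: for fixed $p$, a better ratio for spanning trees would give a better ratio for tree metrics.

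## 2. Steiner Point Removal

Until Section 3.2 we fix $1\le p<\infty$ and write $\|\cdot\|$ for the entrywise $\ell_p$ norm. We regard distances as matrices indexed by $X\times X$. Counting pairs twice in this way does not affect any ratio.

We are given a tree $T$ on $X$ and want a tree in $\mathcal T_k$ close to it. The obvious approach is to contract edges of $T$ and adjust the lengths. It fails by a polynomial factor.

**Claim 1** *There is a tree $T$ with one Steiner vertex such that contracting an edge at this vertex, with any choice of new lengths, gives $\ell_1$ error $\Omega(\sqrt n)$ times that of the best spanning tree.*

**Proof:** Take a path $j,o,s$ with unit edges, where $s$ is the Steiner vertex. Attach a set $Y$ of $\lceil\sqrt n\,\rceil$ objects to $s$ by unit edges, and the set $W$ of remaining objects to $o$ by edges of length zero. Putting $j$ in the place of $s$ changes only the distances from $j$ to $Y$, so it has error $O(\sqrt n)$.

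Let $x,x'\in W$ and $y,y'\in Y$ be distinct. If $s$ is merged into $o$, then $d(y,y')+d(x,x')=d(x,y)+d(x',y')$. If $s$ is merged into $y_0\in Y$, then $d(y,y')+2d(x,y_0)=d(x,y)+d(x,y')$ for $y,y'\ne y_0$. In $T$, each identity fails by 2. Each term ranges uniformly over $\Omega(n)$ pairs, so averaging gives total error $\Omega(n)$. □

We therefore let objects move to other branches. Contract the zero length edges of $T$, so that several objects may share a vertex, and repeatedly delete leaves that hold no object. Root $T$ at an object $a$. We say that $u$ is *above* $v$, and $v$ is *below* $u$, if $u$ lies on the path from $a$ to $v$ (possibly $u=v$). Write $u\wedge v$ for the lowest common ancestor, and put
$$h(u)=d_T(a,u),\qquad g(u,v)=h(u\wedge v).$$
Then $d_T(u,v)=h(u)+h(v)-2g(u,v)$, and
$$g(u,v)=\min\{h(u),g(w,v)\}\quad\text{whenever $u$ is above $w$.}\tag{1}$$
Let $Z=\{g(x,y):x,y\in X\}$. This set includes $0$ and the depths of all objects. Subdivide the edges of $T$ at every depth in $Z$. The tree still has polynomial size.

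**Definition 1** *The **tokens** are the $n$ objects and $k$ extra tokens. A **placement** consists of a root $a$ and a map $\varphi$ from tokens to vertices of $T$ with $\varphi(a)=a$. Let $r(v)$ be the distance from a vertex $v$ to the image of $\varphi$. For $x,y\in X$ put*
$$M(x,y)=|h(\varphi x)-h(x)|+|g(\varphi x,y)-g(x,y)|.$$
*Put $R(x,y)=r(x\wedge y)$ for $x\ne y$, and $R(x,x)=0$. The **cost** of the placement is*
$$\Phi=(\|M\|^p+\|R\|^p)^{1/p}.$$

Call the vertices $x\wedge y$ with $x\ne y$ *junctions*. Let $\nu(v)$ be the token placed nearest to $v$, with ties broken by a fixed order on the tokens. The *cell* of a token $f$ is $\{v:\nu(v)=f\}$. Algorithm MOVE-AND-CONTRACT (Figure 1) turns a placement into a tree whose vertices are the tokens.

```
MOVE-AND-CONTRACT(T, a, φ)

(1) call a token used if it is ν(v) for some junction v
(2) for every unused object x, reset φ(x) = x
(3) recompute ν, and contract the cell of each token f,
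        if it is nonempty, to one vertex named f
(4) give each remaining edge ff' length |h(φf) - h(φf')|
(5) join each token f whose cell is empty to ν(φf)
        by an edge of length 0
(6) return the resulting tree S
```

**Figure 1. Algorithm** MOVE-AND-CONTRACT**.**

Step (2) increases no entry of $M$ or $R$. Its purpose is to prevent many objects from crowding into a small branch.

**Lemma 1** *After step (2) there is a map $\omega:X\to X$, at most two-to-one, such that $\varphi(x)$ is above $\omega(x)$ for every $x$.*

**Proof:** For a vertex $q$, let $X_q$ be the set of objects whose original positions are below $q$. It is nonempty. We claim that at most $|X_q|$ used tokens are placed below $q$.

There are at most $|X_q|-1$ junctions below $q$, and each uses one token. Any other junction reaches the subtree of $q$ through $q$. So if it uses a token in that subtree, it uses the first of those nearest to $q$. This accounts for at most one more token, and proves the claim.

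Given a set of used objects, consider the topmost vertices $q$ among their places. The corresponding sets $X_q$ are disjoint, so the claim verifies Hall's condition. Hence the used objects $x$ have distinct representatives $\omega(x)\in X_{\varphi(x)}$. For unused $x$, put $\omega(x)=x$. □

**Lemma 2** *The algorithm returns a tree $S\in\mathcal T_k$. With $\varphi$ and $r$ as they stand after step (2),*
$$|d_S(x,y)-d_T(\varphi x,\varphi y)|\le 2r(\varphi x\wedge\varphi y)\qquad\text{for all }x,y\in X.$$

**Proof:** Suppose $\nu(v)=f$. As we walk from $v$ towards $\varphi f$, no token gets closer at a faster rate than $f$. So the whole path lies in the cell of $f$. Nonempty cells are therefore connected and contain the places of their tokens, and $S$ is a tree on the tokens.

Let $v$ be the parent of $v'$ in $T$, with $\nu(v)=f\ne f'=\nu(v')$. The cell of $f'$ is connected and omits $v$, so $\varphi f'$ is below $v'$. Hence
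$$h(\varphi f')=h(v)+d_T(v,\varphi f')\ge h(v)+d_T(v,\varphi f)\ge h(\varphi f).$$
Root $S$ at the cell containing $a$. By this inequality the lengths in step (4) telescope, and every token $f$ has depth $h(\varphi f)$ in $S$.

Let $v=\varphi x\wedge\varphi y$. Since cells are connected, the lowest common ancestor of the cells containing $\varphi x$ and $\varphi y$ is the cell containing $v$. Thus
$$d_S(x,y)=h(\varphi x)+h(\varphi y)-2h(\varphi(\nu(v))).$$
The lemma follows because $|h(\varphi(\nu(v)))-h(v)|\le r(v)$. □

**Theorem 1** *Given a placement of cost $\Phi$, Algorithm* MOVE-AND-CONTRACT *returns $S\in\mathcal T_k$ with $\|d_S-d_T\|\le14\Phi$.*

**Proof:** We work with the placement after step (2). The matrix $M$ measures each move as if all other objects stayed where they were. The map $\omega$ lets us combine the moves. Since $\varphi y$ is above $\omega y$, equation (1) gives
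$$|g(\varphi x,\varphi y)-g(x,\varphi y)|\le|g(\varphi x,\omega y)-g(x,\omega y)|.$$
Moving $y$ first and then $x$, we obtain
$$|d_T(\varphi x,\varphi y)-d_T(x,y)|\le 2M(y,x)+2M(x,\omega y).$$

If one of $\varphi x,\varphi y$ is above the other, then $r(\varphi x\wedge\varphi y)=0$. Otherwise $\omega x\ne\omega y$ and $\varphi x\wedge\varphi y=\omega x\wedge\omega y$. In both cases Lemma 2 gives
$$|d_S(x,y)-d_T(x,y)|\le 2M(y,x)+2M(x,\omega y)+2R(\omega x,\omega y).$$
As $(x,y)$ varies, the three terms use each matrix entry at most once, twice and four times, respectively. So the error has norm at most $(2+4+8)\Phi$. □

The converse is the main step. The competing tree may have a shape unrelated to that of $T$, and we must find a single place in $T$ for each of its vertices.

**Theorem 2** *For every $S\in\mathcal T_k$ there is a placement of cost at most $63\|d_S-d_T\|$.*

**Proof:** Let $\Delta(x,y)=|d_S(x,y)-d_T(x,y)|$. Choose the root $a$ to minimize $\sum_x\Delta(a,x)^p$, and put
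$$\eta(x)=\Delta(a,x),\qquad e(x,y)=\eta(x)+\eta(y)+\Delta(x,y).$$
Since $n\sum_x\eta(x)^p\le\|\Delta\|^p$, we have $\|e\|\le3\|\Delta\|$.

Root $S$ at $a$ as well, and delete the vertices with no object below them. Identify the remaining Steiner vertices with extra tokens. Any tokens left over are placed at $a$. For a vertex $f$ of $S$, let $t_f$ be its depth and $C_f$ the set of objects below it. Write $\operatorname{lca}(x,y)$ for the lowest common ancestor in $S$, and $g_S(x,y)$ for its depth. Then
$$|g_S(x,y)-g(x,y)|\le e(x,y).\tag{2}$$

*The placement.* Each vertex $f$ follows a guide $w_f\in C_f$. For $w\in C_f$ define
$$b_f(w)=\sum_{y:\,\operatorname{lca}(y,w)=f}e(y,w)^p,\qquad s(w)=\sum_{y\in X}e(w,y)^p.$$
By Markov's inequality, at least half of the $w\in C_f$ have $b_f(w)$ at most twice its average over $C_f$. Among these, let $w_f$ minimize $s(w)$. Let $t'_f$ be an element of $Z$ nearest to $t_f$. We place $f$ at the vertex of $T$ above $w_f$ whose depth is $\min\{t'_f,h(w_f)\}$. Note that $\varphi(a)=a$.

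The guides satisfy two inequalities. Every pair has exactly one lowest common ancestor, so
$$\sum_f|C_f|\,b_f(w_f)\le2\sum_f\sum_{w\in C_f}b_f(w)=2\|e\|^p.\tag{3}$$
Also, although one object may guide many vertices,
$$\sum_{x\in X}s(w_x)\le2\|e\|^p.\tag{4}$$
To prove (4), fix $\theta>0$ and let $A=\{x\in X:s(w_x)\ge\theta\}$. As $x$ ranges over the members of $A$ that are topmost in $S$, the sets $C_x$ are disjoint and cover $A$. By the choice of $w_x$, at least half of each such set has $s\ge\theta$. Hence $|A|\le2|\{w:s(w)\ge\theta\}|$. Integrating over $\theta$ gives (4).

*Bounding $R$.* Let $y\ne z$, $f=\operatorname{lca}(y,z)$ and $w=w_f$. No subtree of a child of $f$ contains both $y$ and $z$. So one of them, say $y$, has $\operatorname{lca}(y,w)=f$. By (2),
$$|g(y,z)-t_f|\le e(y,z),\qquad|g(y,w)-t_f|\le e(y,w).$$
The vertices $y\wedge z$ and $y\wedge w$ are both above $y$, so their distance is at most $e(y,z)+e(y,w)$.

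The vertices $y\wedge w$ and $\varphi f$ are both above $w$. Since $g(y,w)\le h(w)$, their distance is at most $|t'_f-g(y,w)|$. Since $g(y,w)\in Z$, the choice of $t'_f$ makes this at most $2e(y,w)$. Therefore
$$R(y,z)\le e(y,z)+3e(y,w_f).$$
For a fixed $f$, an object plays the role of $y$ in at most $2|C_f|$ ordered pairs. By (3), the terms $e(y,w_f)^p$ then sum to at most $4\|e\|^p$ over all pairs. Hence $\|R\|\le13\|e\|$.

*Bounding $M$.* Let $x,y\in X$, $w=w_x$ and $\xi=e(x,y)+e(w,y)$. We have $|t_x-h(x)|=\eta(x)$ and $h(x)\in Z$, so $|t'_x-t_x|\le\eta(x)$. Also $h(w)\ge t_w-\eta(w)\ge t_x-\eta(w)$. It follows that
$$|h(\varphi x)-t_x|\le\max\{\eta(x),\eta(w)\}\le\xi,$$
and so $|h(\varphi x)-h(x)|\le\xi+e(x,y)$.

Applying (1) in each of the two trees gives
$$g(\varphi x,y)=\min\{h(\varphi x),g(w,y)\},\qquad g_S(x,y)=\min\{t_x,g_S(w,y)\}.$$
These differ by at most $\xi$. By (2), $|g(\varphi x,y)-g(x,y)|\le\xi+e(x,y)$. Altogether
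$$M(x,y)\le4e(x,y)+2e(w_x,y),$$
and (4) gives $\|M\|\le8\|e\|$.

Thus $\Phi\le\|M\|+\|R\|\le21\|e\|\le63\|\Delta\|$. □

We can now answer the first question of the introduction.

**Theorem 3** *For every tree $T$ on $X$ there is $S\in\mathcal T_k$ with*
$$\|d_S-d_T\|=O\big((k+\sqrt n)^{-1/p}\big)\,\|d_T\|.$$
*For $n\ge25$ and $k\le n/8$, there is a tree $T$ with positive lengths for which every $S\in\mathcal T_k$ has error $\Omega\big((k+\sqrt n)^{-1/p}\big)\|d_T\|$. The constants are absolute.*

**Proof:** Choose the root so that $H=\sum_xh(x)^p\le\|d_T\|^p/n$. List the objects in depth first preorder, starting with $a$, and mark every $q$-th one. Of the $q$ possible offsets, take one for which the marked objects contribute at most $H/q$ to $H$. We occupy the junction of every two consecutive marked objects, as follows.

- If $k\ge\sqrt n$, take $q=\lceil n/k\rceil$ and use extra tokens. Then $M=0$.
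- Otherwise take $q=\lceil\sqrt n\,\rceil$, and move each marked object except the first up to its junction with the previous one. The entries in the row of a moved object $x$ are at most $2h(x)$, so $\|M\|^p\le2^pnH/q$.

All other objects stay in place, and unspent tokens go to the root.

For $x\ne y$, let $\sigma(x,y)$ be the depth of the lowest occupied vertex above $x\wedge y$. Then
$$R(x,y)^p\le g(x,y)^p-\sigma(x,y)^p=\int_{\sigma(x,y)}^{g(x,y)}pt^{p-1}\,dt.$$
Fix $t$. The relation $g(x,y)>t$ divides the objects of depth greater than $t$ into classes, each an interval of our list. Suppose a class $K$ contains at least two marked objects. Their lowest common ancestor is occupied, is deeper than $t$, and is above all but at most $2q$ members of $K$. If $K$ contains fewer than two, then $|K|\le2q$. In either case, at most $4q|K|$ ordered pairs in $K$ have $\sigma(x,y)\le t$.

Summing over the classes and integrating gives $\|R\|^p\le4qH$. Thus $\Phi^p\le8\|d_T\|^p/k$ in the first case, and $\Phi^p\le(2^p+8)\|d_T\|^p/\sqrt n$ in the second. Theorem 1 gives the upper bound.

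For the lower bound, join a center to $B=2k+\lceil\sqrt n\,\rceil$ hubs, and distribute the objects evenly as leaves of the hubs. All edges have length 1. Each hub has at least $m=\lfloor n/B\rfloor$ leaves, where $2\le m\le\sqrt n$.

Consider any placement. Whichever object is the root, $B-1$ hubs have depth 3, and all objects have depth 0, 2 or 4. At most $k$ of these hubs have an extra token at distance less than $1/2$. For each of the others there are two possibilities. If an object is placed at distance less than $1/2$, its row contributes at least $n2^{-p}$ to $\|M\|^p$. If not, the pairs of leaves of the hub contribute at least $m(m-1)2^{-p}$ to $\|R\|^p$. Hence
$$\Phi^p\ge(B-1-k)\,m(m-1)\,2^{-p}\ge\frac{2^{-p}n^2}{16B}.$$
Since $\|d_T\|\le4n^{2/p}$, Theorem 2 completes the proof. □

## 3. A Facility Location Approach

By Theorems 1 and 2, it remains to find a nearly cheapest placement. We try every root $a$. For a fixed root, the task is a facility location problem in the metric $d=d_T$.

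There is a *client* at $x\wedge y$ for every ordered pair $x\ne y$. The *facilities* are divided into classes.

- Each object $x$ has a class of capacity 1, with one facility at every vertex $u$. Its opening cost is the value of $\sum_yM(x,y)^p$ when $\varphi(x)=u$. The class of $a$ has only the facility at $a$.
- If $k>0$, the extra tokens have a class of capacity $k$, with a free facility at every vertex.

Write $c_i$ for the opening cost of facility $i$. We want a nonempty set $O$ of facilities that respects the capacities and minimizes
$$\Psi(O)=\Big(\sum_{i\in O}c_i+\sum_jd(j,O)^p\Big)^{1/p}.$$
Every placement gives such a set with $\Psi=\Phi$. Conversely, $O$ gives a placement with $\Phi\le\Psi(O)$: objects with no open facility stay in place, and unspent tokens go to the root.

The relaxation is shown in Figure 2. Denote its optimal value by $L^p$.

$$\begin{aligned}
\min\quad&\sum_ic_iy_i+\sum_{i,j}d(i,j)^px_{ij}\\
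&\textstyle\sum_ix_{ij}=1&&\text{for every client }j\\
&0\le x_{ij}\le y_i&&\text{for all }i,j\\
&\textstyle\sum_{i\in F}y_i\le\operatorname{capacity}(F)&&\text{for every class }F
\end{aligned}$$

**Figure 2. The placement LP.**

### 3.1. Rounding algorithm for the cheapest placement

An object cannot be in two places, so the rounding must respect the capacities exactly. Algorithm ROUND-PLACEMENT (Figure 3) does this by the method of bundles and matched pairs of [7]. For an optimal LP solution, put $\rho_j=(\sum_id(i,j)^px_{ij})^{1/p}$.

```
ROUND-PLACEMENT

(1) for each client j, in nondecreasing order of ρ(j)
        if some center is within distance 4ρ(j) of j
            assign j to that center
        else make j a center, assigned to itself
(2) for each center j
        N(j) = number of clients assigned to j
        π(j) = a nearest other center
        γ(j) = d(j, π(j)) / 2
        G(j) = facilities at distance < γ(j) from j
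(3) for each center j, in nondecreasing order of γ(j)
        if j and π(j) are both unmatched, match them
(4) find a vertex z of the polytope P that minimizes Λ
(5) return O = { i : z(i) = 1 }
```

**Figure 3. Algorithm** ROUND-PLACEMENT**. If step (1) finds a single center $j$, open only a facility minimizing $c_i+N_jd(i,j)^p$.**

The sets $G_j$ are disjoint, because $\gamma_j+\gamma_{j'}\le d(j,j')$. Write $z(G)=\sum_{i\in G}z_i$. The polytope $P$ consists of the nonnegative vectors $z$, supported on $\bigcup_jG_j$, that respect the capacities and satisfy
$$z(G_j)\le1\ \text{ for each center }j,\qquad z(G_j\cup G_{j'})\ge1\ \text{ for each matched pair }j,j'.$$
The objective in step (4) is
$$\Lambda(z)=\sum_ic_iz_i+\sum_{\text{centers }j}N_j\Big(\sum_{i\in G_j}d(i,j)^pz_i+(5\gamma_j)^p\big(1-z(G_j)\big)\Big).$$
The sets in the constraints of $P$ form two laminar families. The incidence matrix of a union of two laminar families is totally unimodular [14]. So the vertices of $P$ are 0-1 vectors.

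**Lemma 3** *Algorithm* ROUND-PLACEMENT *returns a feasible set $O$ with $\Psi(O)\le9L$.*

**Proof:** Let $\kappa(j)$ be the center to which client $j$ is assigned. Then $d(j,\kappa(j))\le4\rho_j$ and $\rho_{\kappa(j)}\le\rho_j$. By Minkowski's inequality, it suffices to show that
$$\sum_{i\in O}c_i+\sum_{\text{centers }j}N_j\,d(j,O)^p\le5^pL^p.\tag{5}$$
If there is a single center $j$, this follows by averaging over the facilities with weights $x_{ij}$.

Otherwise, distinct centers satisfy $d(j,j')>4\max\{\rho_j,\rho_{j'}\}$, so $\gamma_j>2\rho_j$. Set $\bar z_i=x_{ij}$ for $i\in G_j$, and $\bar z_i=0$ elsewhere. Then $\bar z\le y$. The LP serves a fraction $1-\bar z(G_j)$ of $j$ from distance at least $\gamma_j$. Consequently $\bar z(G_j)\ge1/2$, which shows that $\bar z\in P$. For the same reason, the bracket of $j$ in $\Lambda(\bar z)$ is at most $5^p\rho_j^p$. Hence $\Lambda(z)\le\Lambda(\bar z)\le5^pL^p$.

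We next show that every center $j$ has an open facility within distance $5\gamma_j$. After the turn of $j$ in step (3), either $j$ or $\pi(j)$ belongs to a matched pair $\{j',\pi(j')\}$ with $\gamma_{\pi(j')}\le\gamma_{j'}\le\gamma_j$. Some facility in $G_{j'}\cup G_{\pi(j')}$ is open. Its distance from $j$ is at most $2\gamma_j+2\gamma_{j'}+\gamma_{j'}\le5\gamma_j$.

So the bracket of $j$ in $\Lambda(z)$ is at least $d(j,O)^p$, whether or not $G_j$ contains an open facility. This proves (5). □

**Theorem 4** *Given a tree $T$ on $X$ and a budget $k$, one can find in polynomial time a tree $S\in\mathcal T_k$ with*
$$\|d_S-d_T\|\le8000\min_{S'\in\mathcal T_k}\|d_{S'}-d_T\|.$$

**Proof:** Run ROUND-PLACEMENT for every root, and apply MOVE-AND-CONTRACT to the cheapest placement found. Theorem 2, Lemma 3 and Theorem 1 give the factor $63\cdot9\cdot14=7938$. The remaining slack covers the numerical approximation of $p$-th powers. □

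### 3.2. Other Objective Functions

Let $\|\cdot\|_0$ count nonzero entries.

**Corollary 5** *Theorem 4 holds for $\ell_0$, and with twice the constant for $\ell_\infty$.*

**Proof:** For $\ell_\infty$, take $p=\lceil2\log_2n\rceil$. Then $\|A\|_\infty\le\|A\|_p\le2\|A\|_\infty$ for every $n\times n$ matrix $A$, and all $p$-th powers have polynomial bit length.

For $\ell_0$, read the $p$-th power of an entry as the indicator that it is nonzero, and read both $\|A\|$ and $\|A\|^p$ as $\|A\|_0$. Thus $\Phi=\|M\|_0+\|R\|_0$. The entrywise inequalities in the proofs of Theorems 1 and 2 are unchanged. The choice of the root and the proofs of (3) and (4) use only that the summands are nonnegative. The remaining steps use only that $\|\cdot\|_0$ is monotone and subadditive. So both theorems hold with the same constants. Finally, apply Lemma 3 with exponent 1 to the metric in which distinct vertices of $T$ are at distance 1. □

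### 3.3. Closest spanning tree

We return to arbitrary data $D$ and to the second question of the introduction.

**Theorem 6** *Let $p=0$ or $1\le p\le\infty$. A polynomial time $\alpha$-approximation for the closest tree metric under $\ell_p$ yields a polynomial time $O(\alpha)$ approximation for the closest tree in $\mathcal T_k$, for every $k$. In particular, the closest spanning tree, and the closest tree in $\mathcal T_k$, can be approximated within $O(1)$ for $p\in\{0,1,\infty\}$, and within $O((\log n\log\log n)^{1/p})$ for $1<p<\infty$.*

**Proof:** Let $S^*$ be optimal in $\mathcal T_k$, with error $E$. The given algorithm returns a tree $T$ with $\|D-d_T\|\le\alpha E$. Then $\|d_{S^*}-d_T\|\le(\alpha+1)E$. Theorem 4 or Corollary 5 gives $S\in\mathcal T_k$ with $\|d_S-d_T\|=O(\alpha)E$, and hence $\|D-d_S\|=O(\alpha)E$. For the stated ratios, use [12] for $p=0$, [8] for $p=1$, [1] for $p=\infty$, and [3] otherwise. □

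The dependence on the unrestricted problem cannot be avoided.

**Theorem 7** *Fix $1\le p<\infty$ and $\varepsilon>0$. A polynomial time $\alpha(n)$-approximation for the closest spanning tree under $\ell_p$ yields a polynomial time $(1+\varepsilon)\alpha(n^{O(1)})$ approximation for the closest tree metric.*

**Proof:** Let $T^*$ be a closest tree to $D$, with error $E$ and with no Steiner vertex of degree less than 3. Compute a 3-approximation $T_0$ under $\ell_\infty$ by [1]. Distances between objects in $T_0$ and $T^*$ differ by at most $4E$. Root both trees at the same object. Their values of $g(x,y)$ then differ by at most $6E$.

Form a new instance $D'$ with $K$ copies of every object, and one further element for each pair $\{x,y\}$ of distinct objects. Between copies of $x$ and $y$, use $D(x,y)$, which is 0 if $x=y$. For all other entries use distances in $T_0$, locating the copies of $x$ at $x$ and the element $\{x,y\}$ at $x\wedge y$.

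Locate the new elements in $T^*$ in the same way. Every Steiner vertex becomes occupied. Joining coincident elements by edges of length zero therefore gives a spanning tree. In either tree, allowing $x=y$ and $x'=y'$, we have
$$d(x\wedge y,\,x'\wedge y')=g(x,y)+g(x',y')-2\min\{g(x,y),\,g(x',y'),\,g(x,x')\}.$$
So each of the at most $2Kn^4$ entries involving a further element has error at most $24E$. With $K=\lceil2n^424^p/\varepsilon\rceil$, the $p$-th power of the error of this spanning tree is at most $(1+\varepsilon)K^2E^p$.

Conversely, let $S$ be any tree for the new instance. Choose one copy of each object independently and uniformly, and regard all other vertices as Steiner vertices. This gives a tree on $X$ for which the expected $p$-th power of the error is at most $\|D'-d_S\|^p/K^2$. The method of conditional expectations finds a choice that is at least as good. Applying this to the output of the given algorithm proves the theorem. □

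Since the closest tree metric under $\ell_1$ is APX-hard [8], so is the closest spanning tree.

## 4. Conclusion

We have not optimized the constant in Theorem 4. We do not know whether the best removal of Steiner vertices is NP-hard when the input is itself a tree metric, or whether it admits an approximation scheme. Our charging arguments treat all pairs alike, so weighted pairs and missing entries seem to need another idea. It would also be useful to know whether other restrictions on the tree, such as bounds on its degrees, can be expressed as constraints on the placement.
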